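\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathrm{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp limits to cooperation and spite under Death-Birth updating on loopless graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks can help social behavior to evolve, but it is unclear how much. For Death-Birth updating with averaged payoffs and weak selection, Allen et al.~\cite{Allen} expressed the critical benefit-to-cost ratio $(b/c)^*$ of a graph through meeting times of random walks. They proved that $|(b/c)^*|>1$ and left open whether values near $-1$ occur. Here we sharpen their theorem for connected undirected graphs with $N\ge3$ vertices and no self-loops. On unweighted graphs, the least positive threshold is $3/2+\Theta(N^{-1/2})$. On weighted graphs in which no two individuals choose each other with probability above $\beta$, every positive threshold exceeds $(3+\beta)/(2+2\beta)$, which is optimal when $1/\beta$ is an integer. Both barriers persist at small fixed selection strength, with a shift that is bounded independently of the graph. Every negative threshold is at most $-2$, with equality only for the equally weighted triangle. This determines the exact range of the threshold, and the games whose weak-selection winner is the same on all these graphs.
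\end{abstract}

Whether a costly social trait spreads depends on who interacts with whom. On a large regular graph of degree $k$, weak selection favors cooperation if the benefit exceeds $k$ times the cost \cite{Ohtsuki,Taylor,Chen}. Heterogeneous graphs can do better than their mean degree suggests. It is therefore natural to ask for the most that population structure can achieve.

We use the model of Allen et al.~\cite{Allen}. Individuals occupy the vertices of a graph, and $i$ chooses its neighbor $j$ with probability $p_{ij}$, proportional to edge weight. A cooperator pays a cost $c>0$ to give its partner a benefit $b$. Reproductive rate is $1+\delta f$, where $f$ is the averaged payoff. A random individual dies, and its neighbors compete for the vacancy. Unless stated otherwise, graphs are connected and undirected, with $N\ge3$ vertices and no self-loops.

The main result of \cite{Allen} gives the fixation probability of a cooperator as
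\begin{equation}
\label{eq:source}
\rho_\C=\frac1N+\frac{\delta}{2N}\big({-c}\,t_2+b\,(t_3-t_1)\big)+\bigO_G(\delta^2).
\end{equation}
Here $t_n$ is the mean meeting time of two random walkers that start at the ends of an $n$-step walk, and the remainder depends on the graph and the game. The critical ratio is $(b/c)^*=t_2/(t_3-t_1)$. Negative values are thresholds for spite, $b<0$. Theorem 1(a,b) of \cite{Allen} and its corollary give the general bound
\begin{equation}
\label{eq:old}
-t_2<t_3-t_1<t_2,\qquad\text{that is,}\qquad |(b/c)^*|>1.
\end{equation}

Later work extended Eq.~\eqref{eq:source} to general update rules \cite{McAvoyAllen} and accelerated its evaluation \cite{McAvoy}. Thresholds have been calculated for many special structures \cite{Fotouhi} and bounded for graphs of constant weighted degree \cite{Isothermal}. To our knowledge, \eqref{eq:old} has remained the best bound for arbitrary graphs, weighted or not. The first-order term in Eq.~\eqref{eq:source} is exact and cannot be improved. We sharpen both sides of \eqref{eq:old}, and we prove the resulting limits on cooperation without letting $\delta\to0$.

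Our first result concerns pairwise ties, which Allen et al.\ identified as the best support for cooperation. Let $\beta=\max_{i,j}p_{ij}p_{ji}$ be the largest probability that two individuals choose each other. We show that every positive threshold satisfies
\begin{equation}
\label{eq:ties}
\left(\frac bc\right)^*>\frac{3+\beta}{2+2\beta}
\end{equation}
(Appendix \ref{sec:ties}). For $\beta\le1/n$, long chains of weakly linked stars with $n$ leaves approach the bound $(3n+1)/(2n+2)$ (Appendix \ref{sec:examples}). Thus a threshold near one \emph{requires} a nearly exclusive partnership.

For unweighted graphs the barrier does not depend on $\beta$. Every positive threshold satisfies
\begin{equation}
\label{eq:unweighted}
\left(\frac bc\right)^*\ge\frac32+\frac{\kappa}{\sqrt N},
\end{equation}
where $\kappa>0$ is an absolute constant (Appendix \ref{sec:unweighted}). Both $3/2$ and the order $N^{-1/2}$ are optimal. The value $3/2$ appeared in \cite{Allen} as the limit for a dense cluster of stars, and related arrangements of stars were studied in \cite{Fotouhi}. Our examples are variants of theirs. What is new is that no unweighted graph goes below this limit.

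These bounds alone would leave a loophole. Since the remainder in Eq.~\eqref{eq:source} depends on the graph, a large graph might evade them at any fixed $\delta>0$. We show that it cannot: each barrier moves by at most an absolute constant times $\delta(b+c)$ (Appendix \ref{sec:conditions}).

For spite under weak selection, every negative threshold satisfies
\begin{equation}
\label{eq:spite}
(b/c)^*\le-2,
\end{equation}
with equality only for the equally weighted triangle (Appendix \ref{sec:spite}). This answers the question left in \cite{Allen}. The threshold cannot approach $-1$ without self-loops, although it can with them.

In summary, the possible finite thresholds are exactly $(-\infty,-2]\cup(1,\infty)$. Under weak selection, some unweighted graph favors cooperation if and only if the benefit is more than one and a half times the cost. Some graph favors spite if and only if the harm is more than twice the cost. Appendix \ref{sec:games} gives the corresponding statement for all $2\times2$ games. These limits concern averaged payoffs, and other ways of distributing social goods behave differently \cite{SocialGoods}.

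\appendix

\section{Model and notation}

\subsection{Graph and dynamics}

Edge weights satisfy $w_{ij}=w_{ji}\ge0$ and $w_{ii}=0$. We set
\[
w_i=\sum_jw_{ij},\quad W=\sum_iw_i,\quad p_{ij}=\frac{w_{ij}}{w_i},\quad \pi_i=\frac{w_i}W,\quad p_i=\sum_jp_{ij}p_{ji}.
\]
Then $\pi_ip_{ij}=\pi_jp_{ji}$ and $\pi_i\le1/2$. Also $\beta<1$, since the graph is connected and $N\ge3$. We write $P=(p_{ij})$ and $P^n=(p^{(n)}_{ij})$.

Let $s_i=1$ for a cooperator and $s_i=0$ for a defector. Payoffs are $f=-cs+bPs$, and $F_i=1+\delta f_i$. In continuous time, vertex $i$ takes the type of $k$ at rate $p_{ik}F_k/(PF)_i$. The fixation probabilities $\rho_\C$ and $\rho_\D$ refer to one mutant at a uniformly random vertex.

For statements at fixed $\delta$ we assume $b\ge c>0$, and that
\[
\eps=\delta(b+c)
\]
is below a small absolute constant. From now on all constants in $\bigO(\cdot)$ and $\lesssim$ are absolute.

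\subsection{Disagreement times}

Start the process from one uniformly placed mutant of a specified type, and define
\[
\tau_{ij}=N\int_0^\infty\mathbb P[s_i(t)\ne s_j(t)]\,dt.
\]
These numbers are finite, because the process is absorbed. They are symmetric, invariant under graph automorphisms, and satisfy the \emph{triangle inequality}. Put
\[
\theta_i=\sum_jp_{ij}\tau_{ij},\qquad y_i=\pi_i(1+\theta_i),\qquad t_n=\sum_{i,j}\pi_ip^{(n)}_{ij}\tau_{ij},
\]
so that $t_1=\sum_i\pi_i\theta_i>0$.

For $\delta=0$, $\tau_{ij}$ is the expected meeting time of walkers from $i$ and $j$, when a randomly chosen one of them moves at each step \cite{Allen}. The ratio $(b/c)^*$ always refers to $\delta=0$. A reader interested only in weak selection may set $\eps=0$ throughout.

\section{Fixation probability at fixed selection strength}

We follow the calculation of \cite{Chen,Allen}, but take expectations under the process with selection.

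\begin{lemma}
\label{lem:basic}
For $i\ne j$,
\begin{equation}
\label{eq: recur}
2\tau_{ij}=2+\sum_k(p_{ik}\tau_{kj}+p_{jk}\tau_{ik})+\bigO\big(\eps(\theta_i+\theta_j)\big).
\end{equation}
Up to errors $\bigO(\eps t_1)$,
\begin{equation}
\label{eq:ident}
t_2=t_1-1=\sum_iy_i-2,\qquad t_3-t_1=\sum_iy_ip_i-2,\qquad \sum_i\pi_iy_i=1.
\end{equation}
If the mutant is a cooperator, then
\begin{equation}
\label{eq:fix}
N\rho_\C-1=\frac\delta2\big({-c}\,t_2+b\,(t_3-t_1)\big)+\bigO(\eps^2t_1).
\end{equation}
If it is a defector, the same holds with $1-N\rho_\D$ on the left.
\end{lemma}

\begin{proof}
Let $d_{ij}=|s_i-s_j|$ and $r_i=\sum_kp_{ik}d_{ik}$. Vertex $i$ changes type at rate $(1+\bigO(\eps))r_i$. Hence $d_{ij}$ has drift
\[
\sum_k(p_{ik}d_{kj}+p_{jk}d_{ik})-2d_{ij}+\bigO\big(\eps(r_i+r_j)\big).
\]
Its expectation is initially $2/N$ and tends to zero. Integrating gives Eq.~\eqref{eq: recur}.

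That equation extends to $i=j$ if we subtract $2(1+\theta_i)$ on the right. Averaging it with weights $\pi_ip^{(n)}_{ij}$ gives
\[
t_{n+1}=t_n+\sum_iy_ip^{(n)}_{ii}-1+\bigO(\eps t_1).
\]
The cases $n=1,2$ give the first two relations in \eqref{eq:ident}. Averaging with weights $\pi_i\pi_j$ gives the third.

The drift of $\sum_i\pi_is_i$ is $\sum_i\pi_i\delta V_i/(1+\delta(Pf)_i)$, where
\[
V_i=\sum_kp_{ik}\big(f_k-(Pf)_i\big)(s_k-s_i),\qquad |V_i|\le2(b+c)r_i.
\]
Omitting the denominators causes an error $\bigO(\eps^2\sum_i\pi_ir_i)$. In the inner product weighted by $\pi$,
\[
\sum_i\pi_iV_i=\langle s,(I-P^2)(-cI+bP)s\rangle,\qquad
\langle s,(I-P^n)s\rangle=\frac12\sum_{i,j}\pi_ip^{(n)}_{ij}d_{ij}.
\]
The expected total change in $\sum_i\pi_is_i$ is $\rho_\C-1/N$ or $1/N-\rho_\D$, according to the mutant's type. Integration completes the proof.
\end{proof}

\section{Bound in terms of pairwise ties}
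\label{sec:ties}

By Eq.~\eqref{eq:ident}, a low threshold needs the weights $y_i$ to lie on vertices with large $p_i$. We show that each such vertex forces a compensating weight onto neighbors with small $p_i$. Put
\[
g=\frac{1-\beta}{3+\beta}\in\Big(0,\frac13\Big],\qquad \gamma=1-g=\frac{2+2\beta}{3+\beta}.
\]

\begin{lemma}
\label{lem:ties}
On every graph, $\sum_i\pi_i\theta_ip_i\le\gamma t_1+\bigO(\eps t_1)$.
\end{lemma}

\begin{proof}
Call $h$ a \emph{hub} if $p_h>\gamma$, and call $j$ a \emph{satellite} of the hub $h$ if $p_{jh}>1/2$. Different hubs have disjoint sets of satellites. Fix a hub $h$ with satellite set $S$. For $j\in S$ write $a_j=p_{jh}$, $v_j=p_{hj}$ and $u_j=\tau_{hj}$. Set
\[
e=\sum_{k\notin S}p_{hk},\qquad \alpha=\sum_{j\in S}v_j(1-a_j),\qquad \xi=\alpha+\frac e2.
\]
Since $1-p_h=\sum_kp_{hk}(1-p_{kh})$, we have $\alpha\le\xi\le1-p_h<g$.

For $j\in S$,
\[
1=a_jv_j+v_j(1-a_j)+(1-v_j)\le\beta+g+2a_j(1-v_j).
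\]
Therefore $1-p_j\ge a_j(1-v_j)\ge(2+\beta)g/2\ge g$, and satellites are not hubs. Moreover $\pi_j\theta_j\ge\pi_ja_ju_j=\pi_hv_ju_j$. So the contribution of $\{h\}\cup S$ to $\sum_i\pi_i\theta_i(p_i-\gamma)$ is at most
\begin{equation}
\label{eq:charge}
\pi_h\Big[(g-\xi)\theta_h-\sum_{j\in S}v_ju_j\big(a_j(1-v_j)-g\big)\Big].
\end{equation}
Vertices that are neither hubs nor satellites contribute at most zero. We first show that \eqref{eq:charge} is nonpositive when $\eps=0$.

Write $U=\sum_{j\in S}v_ju_j$ and $E=\theta_h-U$, and fix $j\in S$. Eq.~\eqref{eq: recur} gives $2u_j\ge\sum_kp_{hk}\tau_{jk}$. For $k\in S\setminus\{j\}$ it also gives $2\tau_{jk}\ge a_ju_k+a_ku_j$. For $k\notin S$ we use $\tau_{jk}\ge\tau_{hk}-u_j$. Together,
\[
2u_j\ge\tfrac12a_jU+\tfrac12(1-e-\alpha)u_j-a_jv_ju_j+E-eu_j.
\]
Since $a_jv_j\le\beta$ and $e=2\xi-2\alpha$, we obtain
\begin{equation}
\label{eq:satellite}
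Mu_j\ge E+\tfrac12a_jU,\qquad M=\tfrac32+\beta+3\xi-\tfrac52\alpha.
\end{equation}

Let $\lambda=(g-\xi)/(1-2\xi)$, so that $0<\lambda\le g$. Multiply \eqref{eq:satellite} by $\lambda v_j(2a_j-1)$ and sum over $S$, using
\[
\sum_jv_j(2a_j-1)=1-2\xi,\qquad \sum_jv_j(2a_j-1)a_j\ge1-2\xi-\alpha.
\]
The result is $(g-\xi)\theta_h\le\sum_jv_ju_j(\Phi(a_j)-g)$, where
\[
\Phi(a)=\lambda M(2a-1)+\tfrac12(g-\xi+\lambda\alpha)+g.
\]
It remains to check that $\Phi(a_j)\le a_j(1-v_j)$.

From $\lambda\le g$ and $\xi\ge\alpha$ we get $\Phi(\frac12)\le\frac12(3g-\gamma\alpha)$. From $\lambda=g-\xi+2\xi\lambda$ and $(3+\beta)g=1-\beta$ we get
\begin{align*}
\Phi(1)&=(2+\beta)(g-\xi)+g+\lambda\big((6+2\beta)\xi-2\alpha\big)\\
&\le1-\beta-3\beta\xi-2g\alpha\;\le\;1-\beta-\gamma\alpha.
\end{align*}
The last step uses $3\beta+3g\ge1$. As $\Phi$ is affine and $3g=1-2\beta+\beta\gamma$, interpolation gives
\[
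\Phi(a)\le a-\beta+\gamma\beta(1-a)-\gamma\alpha a\qquad(\tfrac12\le a\le1).
\]
Finally $\alpha\ge v_j(1-a_j)$, so
\[
\Phi(a_j)\le a_j-\beta+\gamma(1-a_j)(\beta-a_jv_j)\le a_j-a_jv_j.
\]

For $\eps>0$, inequality \eqref{eq:satellite} has an error $\bigO(\eps(\theta_h+\theta_j+(P\theta)_h))$. Its multiplier is at most $v_j$. Hence \eqref{eq:charge} is at most $\bigO(\eps\pi_h(\theta_h+(P\theta)_h))$, and these errors sum to $\bigO(\eps t_1)$.
\end{proof}

\begin{theorem}
\label{thm:ties}
On every graph,
\[
t_3\le t_2+\frac{2+2\beta}{3+\beta}\,t_1+\bigO(\eps t_1).
\]
In particular, every positive $(b/c)^*$ satisfies \eqref{eq:ties}.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:ident}, $t_3-t_2=\sum_i\pi_i\theta_ip_i+\sum_i\pi_ip_i-1+\bigO(\eps t_1)$. Apply Lemma \ref{lem:ties} and $p_i\le1$. For $\eps=0$ we have $t_1=t_2+1$, so $t_3-t_1\le\gamma t_2-g<\gamma t_2$.
\end{proof}

\section{Unweighted graphs}
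\label{sec:unweighted}

Here all edges have weight one, and $k_i=w_i$ is the degree. A vertex is a \emph{leaf} if $k_i=1$ and is \emph{inner} otherwise.

\subsection{Leaves}

Suppose that the graph is not a star. Let the inner vertex $h$ have $n\ge0$ leaf neighbors and $e\ge1$ inner neighbors, and put $k=n+e$. Let $T$ and $E$ be the sums of $\tau_{hj}$ over these two sets of neighbors, respectively. Define $R=T-aE$, where
\[
a=\frac n{n+3}\quad(e=1),\qquad a=\frac{2n^2}{(2n+e)(n+2e+1)}\quad(e\ge2).
\]
We add a subscript $h$ to these quantities when needed.

\begin{lemma}
\label{lem:leaves}
For every inner vertex,
\[
R\ge\frac{nE}{8k(n+2e+1)},
\]
up to errors whose absolute values sum to $\bigO(\eps Wt_1)$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Otherwise fix a leaf $\ell$ of $h$, and first take $\eps=0$. Sums over $j$ run over the inner neighbors of $h$.

For every vertex $x$ that is not a leaf of $h$, put $u(x)=\tau_{\ell x}-\tau_{hx}$. Then $u(h)\ge0$. For $x\ne h$, subtract the recurrence for $(h,x)$ from that for $(\ell,x)$. By the symmetry between the leaves of $h$,
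\begin{equation}
\label{eq:u}
(2k+n)u(x)=k(Pu)(x)+\sum_j(\tau_{hx}-\tau_{jx}).
\end{equation}
The last sum is at least $-E$, by the triangle inequality. Evaluating at a negative minimum of $u$, if there is one, gives $u\ge-E/(k+n)$.

Now sum Eq.~\eqref{eq:u} over the inner neighbors $x$ of $h$. Since $\sum_{j,x}\tau_{jx}\le2(e-1)E$, we get
\[
(2k+n)\sum_ju(j)\ge(2-e)E-\frac{keE}{k+n}.
\]
Equivalently,
\begin{equation}
\label{eq:lj}
\sum_j\tau_{\ell j}\ge\Big(\frac{2n}{2n+e}+\frac2{3n+2e}\Big)E.
\end{equation}
The coefficient of $E$ is at least $2n/(2n+e)+1/(8k)$. For $e=1$ it equals $1+n/((2n+1)(3n+2))$, which is at least $1+1/(8k)$.

Two leaves of $h$ satisfy $\tau_{\ell\ell'}=1+\tau_{h\ell}$. The recurrence for $(h,\ell)$ therefore gives $(n+2e+1)\tau_{h\ell}\ge\sum_j\tau_{\ell j}$. As $T=n\tau_{h\ell}$, the claim follows.

For $\eps>0$, Eq.~\eqref{eq:u} has an error $\bigO(\eps k(\theta_h+\theta_\ell+\theta_x))$. Let $\tilde\theta=(2I-P)^{-1}\theta\ge0$. If we add $L\eps(\theta_h+\theta_\ell+\tilde\theta_x)$ to $u(x)$, with $L$ a large absolute constant, then \eqref{eq:u} holds with ``$\ge$'' and no error. That inequality is all we used.

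The recurrences for $(h,\ell)$ and $(\ell,\ell')$ add an error $\bigO(\eps k(\theta_h+\theta_\ell))$. After multiplication by $n/(n+2e+1)\le n/k$, the total error in $R$ is
\[
\bigO\Big(\eps\Big(n\theta_h+n\theta_\ell+\sum_j\tilde\theta_j\Big)\Big).
\]
Since $\sum_i\pi_i\tilde\theta_i=t_1$, these errors sum to $\bigO(\eps Wt_1)$.
\end{proof}

\subsection{The barrier at $3/2$}

\begin{theorem}
\label{thm:unweighted}
On every unweighted graph,
\[
t_3-t_1\le\tfrac23t_2-\tfrac16+\bigO(\eps t_1).
\]
\end{theorem}

\begin{proof}
Put $q_i=\frac23-p_i$ and $Z=W(\sum_iy_iq_i+\frac23)$. By Eq.~\eqref{eq:ident},
\[
Z/W=\tfrac23t_2-(t_3-t_1)+\bigO(\eps t_1).
\]
We must show that $Z\ge W/6$, up to errors $\bigO(\eps Wt_1)$, which we suppress.

On a star, Eq.~\eqref{eq:ident} gives $Z/W=\sum_iy_i(q_i+\frac23\pi_i)$. The coefficient of $y_i$ is zero at the center and at least $1/3$ at the leaves. The $y_i$ of the leaves sum to at least $1/2$, so the claim holds.

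Every other graph has $N\le2W/3$. Since $\sum_ik_ip_i=N$,
\[
Z=\tfrac43W-N+\sum_{\text{edges }ij}(q_i+q_j)\tau_{ij}.
\]
For an inner vertex $h$, let $z\le e/2$ be the sum of $1/k_j$ over its inner neighbors. Then $q_h=-\frac13+(e-z)/k$, and each edge from $h$ to a leaf has coefficient
\[
m_h=\frac13+\frac{e-z-1}k\in\Big[\frac1{12},\frac43\Big].
\]
Put $Q_h=q_h+a_hm_h$. Substituting $T_h=a_hE_h+R_h$ gives
\begin{equation}
\label{eq:Z}
Z\ge\tfrac23W+\sum_hm_hR_h+\sum_{hj}(Q_h+Q_j)\tau_{hj},
\end{equation}
where the last sum is over edges between inner vertices. For such an edge, $z_h\le(e_h-1)/2+1/k_j$. Hence
\begin{equation}
\label{eq:Q}
Q_h\ge A_h-\frac{1+a_h}{k_hk_j},\qquad
A=-\frac13+\frac{e+1}{2k}+a\Big(\frac13+\frac{e-1}{2k}\Big).
\end{equation}

If $e=1$, then $A=2/(k(k+2))$ and $1+a=(2k+1)/(k+2)$. Thus $k^2A\ge\frac45(1+a)$. If $e\ge2$, then
\begin{equation}
\label{eq:A}
A=\frac{(2e-4)n^2+(e^2+15e+6)n+e(2e+1)(e+3)}{6k(2n+e)(n+2e+1)},
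\end{equation}
and $k^2A\ge\frac53(1+a)$. Indeed, this asks that $n+e$ times the numerator be at least $40n^2+10(5e+2)n+10e(2e+1)$. That holds for each power of $n$ separately.

Suppose that $e_h$ and $e_j$ are not both one. Numbers $x,x'\in[1,2]$ satisfy $(x+x')^2\le\frac92xx'$, so
\[
\Big(\frac{2+a_h+a_j}{k_hk_j}\Big)^2\le\frac92\cdot\frac34A_hA_j\le\frac{27}{32}(A_h+A_j)^2.
\]
As $27/32<(12/13)^2$, it follows that $Q_h+Q_j\ge(A_h+A_j)/13$. Unless the graph is two stars joined by their centers, this applies to every edge in \eqref{eq:Z}. By Lemma \ref{lem:leaves} we then have
\begin{equation}
\label{eq:slack}
Z\ge\tfrac23W+\tfrac1{13}\sum_h(R_h+A_hE_h)\ge\tfrac23W.
\end{equation}

For two stars with joined centers $h$ and $j$, Eq.~\eqref{eq:Q} gives
\[
Q_h\ge-\frac{2k_h-3}{2k_h(k_h+2)}\ge-\frac19,
\]
and likewise for $j$. By Eq.~\eqref{eq:ident}, $N\tau_{hj}=(k_h+k_j)\tau_{hj}\le\sum_ik_i^2\theta_i\le W^2$. Since $W<2N$, we have $\tau_{hj}\le2W$, and \eqref{eq:Z} yields
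\begin{equation}
\label{eq:double}
Z\ge\tfrac29W+\tfrac1{12}(R_h+R_j)\ge\tfrac29W.
\end{equation}
This covers the last case.
\end{proof}

\subsection{Finite population size}

\begin{theorem}
\label{thm:size}
There is an absolute constant $\kappa>0$ such that every positive threshold of an unweighted graph satisfies \eqref{eq:unweighted}.
\end{theorem}

\begin{proof}
Take $\eps=0$. Stars have $t_3=t_1$ and can be excluded. For inner $h$ put $Y_h=k_h\theta_h\le2E_h+R_h$. Every edge has an inner end, so $Wt_2\le Wt_1\le2\sum_hY_h$. It is enough to prove
\begin{equation}
\label{eq:sizegoal}
\sum_hY_h\lesssim\sqrt N\,Z,
\end{equation}
because then $\frac23-(t_3-t_1)/t_2\gtrsim N^{-1/2}$. For two stars joined by their centers, \eqref{eq:sizegoal} follows from \eqref{eq:double} and $\tau_{hj}\le2W$.

For the other graphs, let $H$ be the set of inner vertices with $e\ge n$. On $H$ we have $A\ge1/54$. This follows from the last term in the numerator of \eqref{eq:A} if $e\ge2$, while $A=1/4$ if $e=n=1$. For inner vertices outside $H$, Lemma \ref{lem:leaves} gives $R\ge E/(24k)$. Hence \eqref{eq:slack} implies
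\begin{equation}
\label{eq:three}
Z\gtrsim W+\sum_{h\in H}Y_h+\sum_hY_h/k_h.
\end{equation}

We claim that $Z\gtrsim W^2/N$. This is clear if $W\le8N$, so suppose that $W>8N$. The vertices outside $H$, leaves included, have total degree at most $3N$. Thus $\pi(H)\ge5/8$.

Start one walker at a vertex $i$ drawn from $\pi$, and the other at a random neighbor of $i$. If they continue without coalescing, each has law $\pi$ at all times, whatever the order of their moves. A given step therefore produces a meeting with probability at most $\sum_x\pi_x/k_x=N/W$. So with probability at least $1/2$, both $i\in H$ and the meeting time exceeds $W/(8N)$. This gives $\sum_{h\in H}Y_h\ge W^2/(16N)$ and proves the claim.

By the Cauchy--Schwarz inequality, \eqref{eq:three} and \eqref{eq:ident},
\[
\Big(\sum_hY_h\Big)^2\le\sum_h\frac{Y_h}{k_h}\;\sum_hk_hY_h\lesssim ZW^2\lesssim NZ^2,
\]
which is \eqref{eq:sizegoal}.
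\end{proof}

\section{Examples}
\label{sec:examples}

A \emph{chain of stars} has at least two centers, joined in a path by edges of weight $\eta\le1$. Center $h$ is joined to $n_h\ge1$ leaves by edges of weight one. Put
\[
\zeta=\frac{2\eta}{\min_hn_h},\qquad \gamma_n=\frac{2n+2}{3n+1},\qquad \gamma_*=\min_h\gamma_{n_h}>\frac23.
\]

\begin{lemma}
\label{lem:chain}
On a chain of stars with $\zeta\le1$,
\[
t_3-t_1\ge\big(\gamma_*-\bigO(\zeta+\pi_{\max}+\eps)\big)t_1.
\]
\end{lemma}

\begin{proof}
Consider a center $h$ with $n$ leaves, one of which is $\ell$. We have
\[
p_h\ge1-\zeta,\qquad p_\ell=1/w_h\ge1/n-\zeta,\qquad \pi_h/2\le n\pi_\ell\le\pi_h.
\]
Apply Eq.~\eqref{eq: recur} to $\theta_\ell=\tau_{h\ell}$. Use Eq.~\eqref{eq: recur} again for the other leaves, and the triangle inequality for the adjacent centers. This gives
\[
(2+1/n)\theta_\ell\le3+\theta_h+\bigO\big((\zeta+\eps)(\theta_h+\theta_\ell)\big).
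\]
Now $\gamma_n-1/n=(2+1/n)(1-\gamma_n)$ and $0\le1-\gamma_n\le1/3$. Summing over the vertices of this star, we get
\[
\sum_i\pi_i\theta_i(p_i-\gamma_n)\ge-\pi_h-\bigO(\zeta+\eps)\sum_i\pi_i\theta_i.
\]
Adding over all stars and using Eq.~\eqref{eq:ident} gives $t_3-t_1\ge(\gamma_*-\bigO(\zeta+\eps))t_1-3$. The last relation in \eqref{eq:ident} gives $1\le\frac12+\pi_{\max}t_1+\bigO(\eps t_1)$, which lets us absorb the constant.
\end{proof}

\begin{corollary}
\label{cor:sharp}
For every integer $n\ge1$, the infimum of the positive thresholds of graphs with $\beta\le1/n$ is $(3n+1)/(2n+2)$. As $N\to\infty$, the least positive threshold of an unweighted graph of size $N$ is $3/2+\Theta(N^{-1/2})$.
\end{corollary}

\begin{proof}
The lower bounds are Theorems \ref{thm:ties} and \ref{thm:size}. For the upper bounds, use Lemma \ref{lem:chain} with $\eps=0$, and $t_2\le t_1$. In the first case take all $n_h=n$, so that $\beta\le1/n$. Then let $\eta\to0$ and let the number of centers grow. In the second case take $\eta=1$ and $\lfloor\sqrt N\rfloor$ centers, and share out the leaves as evenly as possible. Then $\zeta+\pi_{\max}=\bigO(N^{-1/2})$.
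\end{proof}

We do not claim that \eqref{eq:ties} is optimal when $1/\beta$ is not an integer.

\section{Conditions for success at fixed selection strength}
\label{sec:conditions}

\begin{theorem}
There is an absolute constant $K$ such that the following holds whenever $b\ge c>0$ and $0<\eps=\delta(b+c)\le1/K$.
\begin{enumerate}
\item[(a)] Let $B=(3+\beta)/(2+2\beta)$ for an arbitrary graph, or $B=3/2$ for an unweighted graph. If $b/c\le B-K\eps$, then $\rho_\C<1/N<\rho_\D$.
\item[(b)] If $b/c\ge3/2+K\eps$, then $\rho_\C>1/N>\rho_\D$ on some unweighted graph. If $n\ge1$ is an integer and $b/c\ge(3n+1)/(2n+2)+K\eps$, then the same holds on some graph with $\beta\le1/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
All our estimates hold for either type of mutant. By Lemma \ref{lem:basic}, it suffices to find the sign of
\[
X=-ct_2+b(t_3-t_1)+\bigO\big((b+c)\eps t_1\big).
\]

In (a) we have $b\le3c/2$. For an arbitrary graph, Theorem \ref{thm:ties} and Eq.~\eqref{eq:ident} give
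\[
X\le\big(\gamma b-c+\bigO(c\eps)\big)t_1-(b-c).
\]
This is negative for large $K$, since $\gamma b-c\le-\frac23Kc\eps$. For an unweighted graph, Theorem \ref{thm:unweighted} and $t_1\le2(t_2+1)$ give
\[
X\le-\tfrac23Kc\eps\,t_2-\tfrac16b+\bigO\big(c\eps(t_2+1)\big),
\]
which is also negative for large $K$.

In (b), let $B$ be $3/2$ or $(3n+1)/(2n+2)$. Take a chain from the proof of Corollary \ref{cor:sharp} with $\zeta+\pi_{\max}\le\eps$. Put $x=b/c-B\ge K\eps$. Lemma \ref{lem:chain} and Eq.~\eqref{eq:ident} give
\[
\frac X{ct_1}\ge\frac xB-\bigO\big(\eps(1+x)\big)\ge\frac23x-\bigO(x/K),
\]
which is positive for large $K$.
\end{proof}

\section{Bound on spite}
\label{sec:spite}

Here $\delta=0$, so $\tau_{ij}\ge1$ for $i\ne j$ and $y_i\ge2\pi_i$. We scale the weights so that $W=1$. The proof reduces to an inequality for triples of vertices.

\subsection{Triples}

Take any three vertices, labeled $1,2,3$. For $\{k,l,m\}=\{1,2,3\}$ define
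\[
V_k=\pi_kw_{lm},\qquad x_k=\tau_{lm}-2,\qquad d_k=|p_{kl}-p_{km}|,\qquad e_k=1-p_{kl}-p_{km}.
\]

\begin{lemma}
\label{lem:triple}
We have $\sum_kV_k(x_k+4d_k^2+4e_k^2)\ge0$. If the triple contains at least two edges, equality requires the whole graph to be an equally weighted triangle.
\end{lemma}

\begin{proof}
Put $C_k=w_{kl}w_{km}$, and label the vertices so that $C_1\le C_2\le C_3$. Since $V_kp_{kl}=C_l$,
\begin{equation}
\label{eq:cherry}
V_k(1-e_k)=C_l+C_m,\qquad V_kd_k=|C_l-C_m|.
\end{equation}
If $C_3=0$, then $e_k=1$ whenever $V_k>0$, and the claim follows from $x_k\ge-1$. Otherwise divide all the $V_k$ and $C_k$ by $C_3$. Write $C_1=1-\mu$ and $C_2=1-\nu$, with $\mu,\nu\in[0,1]$.

Eq.~\eqref{eq: recur} gives
\begin{equation}
\label{eq:pair}
2\tau_{lm}\ge2+(p_{lk}\tau_{km}+e_l)+(p_{mk}\tau_{kl}+e_m).
\end{equation}
Summing over the three pairs, we find
\begin{equation}
\label{eq:sumx}
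\sum_k(1+e_k)x_k\ge0.
\end{equation}

We also have $x_k\ge-\mu$ for every $k$. This is clear if $C_1=0$. If $C_1>0$, let $\tau_{lm}=1+\xi$ be the smallest of the three times. By \eqref{eq:pair}, after possibly exchanging $l$ and $m$, we have $\xi\ge p_{lk}(1+\xi)+e_l$. Therefore
\[
\xi\ge\frac{p_{lk}+e_l}{p_{lm}+e_l}\ge\min\{1,C_k/C_m\}\ge1-\mu,
\]
as required.

Let $\chi=C_1+C_2$. By Eq.~\eqref{eq:cherry},
\[
V_k-\chi(1+e_k)=V_ke_k^2+(1+e_k)(1-C_k)\ge0.
\]
Combining this with \eqref{eq:sumx} and $x_k\ge-\mu\ge-1$ gives
\[
\sum_kV_kx_k\ge-\sum_kV_ke_k^2-\mu^2(1+e_1)-\mu\nu(1+e_2).
\]
Eq.~\eqref{eq:cherry} also gives
\[
V_1,V_2\ge1,\qquad V_1d_1^2\ge\tfrac12\nu^2(1-e_1),\qquad V_2d_2^2\ge\tfrac12\mu^2(1-e_2).
\]
Hence the sum in the lemma is at least
\[
\mu^2-\mu\nu+2\nu^2+\big[3e_1^2-(\mu^2+2\nu^2)e_1\big]+\big[3e_2^2-(2\mu^2+\mu\nu)e_2\big]+3V_3e_3^2.
\]
The two brackets are at least $-(\mu+2\nu)^2/12$ and $-(2\mu+\nu)^2/12$. The total is thus at least
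\[
\tfrac1{12}\big(7\mu^2-20\mu\nu+19\nu^2\big),
\]
a positive definite form.

Equality forces $\mu=\nu=0$, and then $e_1=e_2=e_3=0$. In that case the triple has equal weights and no edge leaves it.
\end{proof}

\subsection{General case}

\begin{theorem}
\label{thm:spite}
For $\delta=0$, every graph satisfies $t_3-t_1\ge-t_2/2$. Equality holds exactly for the equally weighted triangle.
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality, $p_i=\pi_i\sum_{j\ne i}p_{ij}^2/\pi_j\ge\pi_i/(1-\pi_i)$. Hence
\[
1+4p_i-9\pi_i\ge\frac{(1-3\pi_i)^2}{1-\pi_i}\ge0.
\]
Put $S=\sum_i\pi_i^2$ and $z=\sum_i\pi_ip_i=\sum_{i,j}\pi_ip_{ij}^2$. Eq.~\eqref{eq:ident} and $y_i\ge2\pi_i$ give
\begin{equation}
\label{eq:reduce}
2t_2+4(t_3-t_1)=t_2-1+\sum_iy_i(1+4p_i-9\pi_i)\ge t_2+1+8z-18S.
\end{equation}

Let $\sum'$ denote a sum over all vertices $k$ and all unordered pairs $\{l,m\}$ not containing $k$, with weight $2\pi_kw_{lm}$. Then
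\[
{\sum}'1=\sum_k\pi_k(1-2\pi_k)=1-2S,\qquad
{\sum}'\tau_{lm}=\sum_l\pi_l\theta_l(1-2\pi_l)=t_2-1+2S.
\]
With $J=\sum_{i,j}w_{ij}^2$, we also have
\[
{\sum}'(p_{kl}+p_{km})=2S-2J,\qquad {\sum}'\sum_jp_{kj}^2=z-2J.
\]
In the notation for the triple $\{k,l,m\}$,
\[
\tfrac12(d_k^2+e_k^2)=(p_{kl}-\tfrac12)^2+(p_{km}-\tfrac12)^2\le\tfrac12-p_{kl}-p_{km}+\sum_jp_{kj}^2.
\]
It follows that
\[
{\sum}'(x_k+4d_k^2+4e_k^2)\le(t_2-3+6S)+8\big(\tfrac12-3S+z\big)=t_2+1+8z-18S.
\]
Grouped by triples, the left side is nonnegative by Lemma \ref{lem:triple}. With \eqref{eq:reduce}, this proves the inequality.

Some triple contains two edges, so equality requires the equally weighted triangle. There $(t_1,t_2,t_3)=(2,1,3/2)$, and equality holds.
\end{proof}

\subsection{Self-loops}

The exclusion of self-loops is necessary. Join two vertices by an edge of weight one, and give each a loop of weight $0<\eta<1$. The second eigenvalue of $P$ is $\mu=(\eta-1)/(\eta+1)$, and $t_n=\frac12(1-\mu^n)\tau_{12}$. Thus $(b/c)^*=1/\mu$, which tends to $-1$ as $\eta\to0$.

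For an example with $N=3$, attach a third vertex by an edge whose weight tends to zero. The limiting walkers still meet almost surely, so the meeting times converge. Since $\pi_3\to0$, each $t_n$ tends to its two-vertex value.

\section{Arbitrary $2\times2$ games}
\label{sec:games}

Let strategy A earn $a$ against A and $b$ against B. Let B earn $c$ against A and $d$ against B. By \cite{Tarnita,Allen}, $\rho_{\mathrm A}-\rho_{\mathrm B}$ has positive derivative at $\delta=0$ if and only if
\[
\sigma a+b>c+\sigma d,\qquad \sigma=\frac{t_2+(t_3-t_1)}{t_2-(t_3-t_1)}.
\]
We then say that A is \emph{favored}. The general bound in \cite{Allen} is $\sigma>0$.

\begin{corollary}
Every graph has $1/3\le\sigma<(5+3\beta)/(1-\beta)$, and every value in $[1/3,\infty)$ occurs. Over unweighted graphs, $\sigma$ has minimum $1/3$ and unattained supremum $5$. Consequently:
\begin{enumerate}
\item[(a)] A is favored on every graph if and only if $a+3b>3c+d$ and $a\ge d$.
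\item[(b)] A is favored on every unweighted graph if and only if $a+3b>3c+d$ and $5a+b\ge c+5d$.
\end{enumerate}
\end{corollary}

\begin{proof}
The bounds follow from Theorems \ref{thm:ties}, \ref{thm:unweighted} and \ref{thm:spite}. The triangle has $\sigma=1/3$, and stars of every size have $\sigma=1$. By Corollary \ref{cor:sharp}, $\sigma$ approaches $5$ on unweighted graphs and is unbounded on weighted graphs.

For fixed $N$, the weight matrices of connected graphs form a convex set, on which $\sigma$ is continuous. Interpolating between a star and each of the other examples therefore gives all values in $[1/3,\infty)$. Parts (a) and (b) follow because the condition for A to be favored is affine in $\sigma$.
\end{proof}

\end{document}
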